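# Jackknifed Deep ReLU Networks for Factor Augmented Sparse Regression: Minimax Rates below the Factor Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the factor augmented sparse throughput (FAST) model, a response depends on latent factors and on a few idiosyncratic components of $p$ covariates. Under pervasive factors, Fan and Gu estimate the regression function with squared error $(\log n/n)^{2\gamma/(2\gamma+1)}+(\log p)/n+1/p$. The term $1/p$ is unavoidable when a function is evaluated at estimated factors. We show that the function itself can be learned much more accurately. Suppose that the idiosyncratic components are centered and independent given the factors, and that the design is regular. Then a ReLU network trained with a jackknifed loss attains
$$n^{-2\gamma/(2\gamma+1)}+(\log p)/n+(p\ell)^{-\beta},$$
where $\beta\ge1$ is the smallest smoothness in the composition and $1\le\ell\lesssim\log n$ is explicit. The loadings and error distributions are unknown, and the result extends to weak factors. A minimax lower bound matches up to constants, apart from a possible logarithmic gap in a narrow transition window. Under weak dependence alone the method retains the term $1/p$, which is then optimal.

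## 1 Introduction

Factor models make nonparametric regression feasible with many correlated covariates. The covariates are compressed into a few estimated factors, on which a flexible learner is trained. Existing risk bounds add the mean squared error of these estimated factors to the rate available with observed factors. This paper determines how much of that error must enter the learned regression function.

### 1.1 Neural networks with estimated factors

Fan and Gu (2024) introduced the FAST model
$$x=Bf+u\in\mathbb R^p,\qquad y=m^*(f,u_{\mathcal J})+\varepsilon,\qquad \mathbb E[\varepsilon\mid f,u]=0. \tag{1.1}$$
Only $(x,y)$ is observed, and $\mathcal J$ is a small unknown set. The function $m^*$ is a composition of smooth functions whose smallest ratio of smoothness to dimension is $\gamma$. Their main result, Theorem 3, bounds the squared $L_2$ error of their FAST-NN estimator by a multiple of
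$$\Big(\frac{\log n}{n}\Big)^{\frac{2\gamma}{2\gamma+1}}+\frac{\log p}{n}+\frac1{p\,\nu_{\min}^2(H)}. \tag{1.2}$$
Here $H=p^{-1}W^\top B$ for a pre-trained matrix $W$ with bounded entries, so the last term is at best of order $1/p$. They also prove a lower bound containing $1/\lambda$, where $\lambda=\lambda_{\min}(B^\top B)$.

The factor estimation error enters in the same additive way in the kernel ridge bounds of Bing, He and Wang (2025) and in the fine-tuning bounds of Chai, Fan, Gao and Yin (2026).

### 1.2 The problem under study

The lower bound $1/\lambda$ does not involve $n$. It measures the distance from $m^*(f,u_{\mathcal J})$ to the functions of $x$, so it applies even to a forecaster who knows $m^*$. It leaves open how well $m^*$ can be learned, which is the relevant question for response curves and variable importance.

We keep the data and the $L_2$ loss, but allow the estimate to have the same latent arguments as its target. Since $f$ is identified only up to a linear map, we write an estimate as a function $\hat m(c,x)$ of the common component $c=Bf$ and of $x$. Its error is
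$$\|\hat m-m^*\|_2^2=\int|\hat m(Bf,x)-m^*(f,u_{\mathcal J})|^2\,\mu(df,du), \tag{1.3}$$
where $\mu$ is the law of $(f,u)$. We call $\hat m$ a *predictor* if it depends on $x$ only. For predictors, (1.3) is exactly the loss bounded in (1.2).

### 1.3 Contributions of the paper

Put
$$\delta_n=n^{-\frac{2\gamma}{2\gamma+1}}+\frac{\log p}{n},\qquad \ell(\theta)=\theta\wedge\log\big(e+\theta^{-\beta}/\delta_n\big).$$
We construct a jackknifed FAST-NN estimator whose risk is of order $\delta_n$ plus a factor term. For pervasive factors, that term is as follows.

| Assumptions | Best case of (1.2) | This paper |
|---|---|---|
| Weakly dependent $u$ | $1/p$ | $1/p$ |
| $u_j$ centered and independent given $f$ | $1/p$ | $p^{-\beta}+\sqrt{\delta_n/p}$ |
| In addition, a regular design | $1/p$ | $\{p\,\ell(p)\}^{-\beta}$ |

For example, take compositions of bivariate functions of smoothness four. The bound (1.2) approaches the oracle rate $n^{-4/5}$ only when $p$ is about $n^{4/5}$ or larger. Our estimator attains this rate once $p\gtrsim n^{1/5}$, and no estimator attains it for $p\ll n^{1/5}$.

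The last two rows hold with $\lambda$ in place of $p$ for weak factors of strength $\lambda\gtrsim1+p/n$. The gain is therefore also available when $p\gg n$.

The associated predictor satisfies (1.2) without the logarithm in the first term. In the last row it is also within squared distance $O(\delta_n+p^{-\beta})$ of the plug-in predictor that knows $m^*$.

**Organization.** Sections 2 and 3 give the model and the estimator, and Section 4 states the results. The supplement contains related work, limitations and all proofs.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\nu_k(\cdot)$ for the $k$-th largest singular value and $A^+$ for the pseudo-inverse. The constants $c,C$, and those in $\lesssim$, may change from line to line. They depend on the fixed model parameters, but not on $n,p,\lambda,\theta$. They depend on the jackknife order $K$ only where $K$ is said to be fixed.

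## 2 Model

### 2.1 Factor augmented sparse regression

We observe three independent i.i.d. samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n$ from (1.1). Only the last needs responses. The number of factors $r\ge1$ and the sparsity $s=|\mathcal J|$ are fixed. A smaller active set can be padded with irrelevant indices.

**Definition 1 (Hierarchical composition model; Kohler and Langer, 2021).** Let $\mathcal C^\alpha(C)$ consist of the functions on a Euclidean space whose derivatives of order at most $k=\lceil\alpha\rceil-1$ are bounded by $C$, and whose derivatives of order $k$ are $(\alpha-k)$-Hölder with constant $C$.

Fix a finite set $\mathcal P\subset[1,\infty)\times\mathbb N$ and a constant $C_{\mathcal H}>0$. The functions of level zero are the coordinates of $\mathbb R^{r+s}$. A function of level $l$ has the form $g(h_1,\dots,h_d)$, where $(\alpha,d)\in\mathcal P$, $g\in\mathcal C^\alpha(C_{\mathcal H})$, and the $h_i$ have level $l-1$. We write $\mathcal H$ for the functions of a fixed level $l\ge1$.

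Throughout, $m^*\in\mathcal H$, and
$$\gamma=\min_{(\alpha,d)\in\mathcal P}\alpha/d,\qquad \beta=\min_{(\alpha,d)\in\mathcal P}\alpha .$$

### 2.2 ReLU networks

Our networks take as inputs a linear image of $f$ and $s$ covariates. For a large constant $a$, their possible targets form the class
$$\mathcal F=\{(z,v)\mapsto m(D_1z,\,v-D_2z):\ m\in\mathcal H,\ \|D_1\|,\|D_2\|\le a\}.$$
Since $\beta\ge1$, the chain rule gives $\mathcal F\subset\mathcal C^\beta(M)$ for a constant $M$.

**Definition 2 (Admissible class).** A finite class $\mathcal G$ of functions bounded by $M$ is *$\epsilon$-admissible* if the following hold in the supremum norm on $[-2a,2a]^{r+s}$:

1. Every $g\in\mathcal G$ is within $\epsilon$ of some $g^\circ\in\mathcal C^\beta(M)$.
2. Every member of $\mathcal F$ is within $\epsilon$ of a member of $\mathcal G$.

**Lemma 1.** For $\epsilon\in(0,1]$ there is an $\epsilon$-admissible class of ReLU networks, truncated at $M$, with depth $O(1)$, width $O(\epsilon^{-1/(2\gamma)})$ and $\log|\mathcal G|\lesssim\epsilon^{-1/\gamma}$.

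## 3 Methodology

FAST-NN compresses all covariates into one estimate of $f$. We form several estimates from disjoint groups of covariates and use their disagreement to cancel the effect of their noise.

### 3.1 Factor proxies via panel projections

Choose an integer $K\ge\beta$ and a fixed bound $\bar r\ge r$. Let $L=2K+2s$.

**Definition 3 (Panel projection).** A panel projection consists of disjoint sets $G_0,\dots,G_L\subset[p]$, called *panels*, and matrices $W_k\in\mathbb R^{p\times\bar r}$ whose rows outside $G_k$ vanish. It is chosen independently of $\mathcal D_2,\mathcal D_3$. Write
$$W_k^\top x=H_kf+\xi_k,\qquad H_k=W_k^\top B,\quad \xi_k=W_k^\top u.$$
The projection has *strength* $\theta$ if $\nu_r(H_k)\ge\nu_0:=\sqrt{\theta/L}$ for every $k$.

Section 4.2 constructs such projections. Each panel sees $f$ through a different unknown matrix $H_k$, so we align the panels, using panel $0$ as an instrument.

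Let $V_k$ have rows $n^{-1/2}x_i^\top W_k$ for $x_i\in\mathcal D_2$. Let the columns of $O$ be an orthonormal basis of the column space of $V_0$, computed from $V_0$, and put $C_k=V_k^\top O$. Let $Q$ collect the right singular vectors of $C_1$ whose singular values exceed $\nu_0/(8\sqrt b)$, with $b$ from Condition 1 below. For $1\le k\le L$, define
$$A_k=(C_kQ)^+,\qquad z_k=A_kW_k^\top x,\qquad P=\frac1L\sum_{k=1}^LA_kW_k^\top. \tag{3.1}$$
The number of columns of $Q$ estimates $r$ and is used in its place below. If this number is zero, we set $\hat m=0$.

### 3.2 Jackknifing a network

For a function $\phi$ on $\mathbb R^r$, define
$$\mathsf T\phi(z_1,\dots,z_K)=\sum_{\emptyset\ne A\subset[K]}c_A\,\phi(\bar z_A),\qquad c_A=\frac{(-1)^{K-|A|}|A|^K}{K!},\quad \bar z_A=\frac1{|A|}\sum_{k\in A}z_k. \tag{3.2}$$
For $K=2$ this is the half-panel jackknife. In general $\sum_A|c_A|\le(2e)^K$.

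We smooth a network before applying $\mathsf T$. Fix a smooth cutoff $0\le\chi\le1$ that equals one on $[-a,a]^r$ and vanishes outside $[-2a,2a]^r$. Fix a real Schwartz function $\varphi$ whose Fourier transform equals one near the origin and vanishes outside the unit ball. With $\varphi_\omega(z)=\omega^r\varphi(\omega z)$, set
$$g_\omega(\cdot,v)=\{\chi\,g(\cdot,v)\}*\varphi_\omega .$$

### 3.3 Fitting the model

A candidate is a pair $q=(g,J)$ with $g\in\mathcal G$, $J\subset[p]$ and $|J|=s$. Given two candidates $q,q'$, at least $2K$ of the panels $G_1,\dots,G_L$ avoid $J\cup J'$. Let $I_1$ index the first $K$ of these and $I_2$ the next $K$. Put
$$T_i(q)=\mathsf T[g_\omega(\cdot,x_J)]\big((z_k)_{k\in I_i}\big),\qquad i=1,2,$$
and define $T_i(q')$ with the same panels. Writing $\mathbb E_n$ for the average over $\mathcal D_3$, let
$$\hat D(q,q')=\mathbb E_n\Big[\{y-T_1(q)\}\{y-T_2(q)\}-\{y-T_1(q')\}\{y-T_2(q')\}\Big]. \tag{3.3}$$
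Multiplying residuals from different panels removes the variance of the proxies from the expected loss. Dropping the panels that meet $J\cup J'$ separates the proxy noise from the selected covariates.

Let $\hat q=(\hat g,\hat J)$ minimize $q\mapsto\max_{q'}\hat D(q,q')$ up to an error $\delta_{\rm opt}$. The *jackknifed FAST-NN estimator* and its predictor are
$$\hat m(c,x)=\hat g\big(\mathrm{clip}(Pc),x_{\hat J}\big),\qquad \hat m_{\rm pred}(x)=\hat m(x,x), \tag{3.4}$$
where $\mathrm{clip}$ is the projection onto $[-a,a]^r$.

## 4 Theory

We use the following conditions, in which $b$ and $b'$ are constants.

**Condition 1 (Boundedness and noise).** The entries of $B,f,u$ are bounded by $b$ in absolute value. Moreover, $\mathbb Eff^\top\succeq I/b$ and $\mathbb P(|\varepsilon|>t\mid f,u)\le2e^{-t^2/b}$ for all $t>0$.

**Condition 2 (Weak dependence).** $\mathbb E|\xi_k|^2\le b'$ for every $k$.

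**Condition 3 (Independent panels).** Given $f$, the vectors $u_{G_0},\dots,u_{G_L}$ and the vector of remaining coordinates of $u$ are independent. Moreover, $\mathbb E[e^{w^\top\xi_k}\mid f]\le e^{b'|w|^2}$ for all $w$ and $k$.

**Condition 4 (Regular design).** For every $S\subset[p]$ with $|S|\le2s$, the vector $(f,u_S)$ is supported on a convex set containing a ball of radius $1/b$. On that set it has a density between $1/b$ and $b$.

Condition 3 implies $\mathbb E[\xi_k\mid f]=0$, and it implies Condition 2 with another constant. It permits dependence inside a panel. The error laws may differ across panels and may depend on $f$.

### 4.1 The jackknifed FAST-NN estimator

In this subsection, fix a panel projection of strength $\theta$. Assume $\beta\le K\le c_1\theta$ and take $\omega=c_2\sqrt{\theta K}$, for sufficiently small constants $c_1,c_2$. Define
$$R=PB,\qquad \Delta=\max_{1\le k\le L}\|A_kH_k-R\|.$$

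**Lemma 2 (Alignment).** Under Condition 1 there is an event $\mathcal A$, independent of $\mathcal D_3$, on which $Q$ has $r$ columns and
$$\|R\|+\|R^{-1}\|+\Delta+\nu_0\max_k\|A_k\|\le C,$$
where $C$ depends only on $b$ and $r$. The quantity $\mathbb P(\mathcal A^c)+\mathbb E[\Delta^2 1_{\mathcal A}]$ is $O(1/n+L^2/\theta)$ under Condition 2 and $O(L/n)$ under Condition 3.

On $\mathcal A$ we have $m^*(f,u_{\mathcal J})=g^*(Rf,x_{\mathcal J})$, where
$$g^*(z,v)=m^*(R^{-1}z,\ v-B_{\mathcal J}R^{-1}z).$$
We fix $a$ so large that, on $\mathcal A$, $g^*\in\mathcal F$ and all coordinates of $Rf$ and $x$ lie in $[-a,a]$. The *oracle predictor* is $m_{\rm or}(x)=g^*(\mathrm{clip}(Px),x_{\mathcal J})$ on $\mathcal A$, and zero otherwise.

**Theorem 1 (Oracle-type inequality).** Assume Condition 1 and let $\mathcal G$ be $\epsilon$-admissible. For $t>0$, put $\delta_{\rm s}=(\log|\mathcal G|+s\log p+t)/n$. Consider three cases.

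- (i) Condition 2 holds and $K$ is fixed. Put $\delta_{\rm f}=1/\theta$.
- (ii) Condition 3 holds and $K$ is fixed. Put $\delta_{\rm f}=\theta^{-\beta}+\sqrt{\delta_{\rm s}/\theta}$.
- (iii) Conditions 3 and 4 hold. Put $\delta_{\rm f}=(\theta K)^{-\beta}$.

In each case there is a constant $C_*>1$ such that, on $\mathcal A$, with probability at least $1-e^{-t}$ over $\mathcal D_3$,
$$\|\hat m-m^*\|_2^2\lesssim\delta_{\rm opt}+C_*^K(\epsilon^2+\Delta^2+\delta_{\rm s})+\delta_{\rm f}.$$

In case (iii), raising the order $K$ lowers the bias polynomially and raises the stochastic error exponentially. Balancing the two gives our main result.

**Theorem 2 (Rate of the jackknifed FAST-NN estimator).** Take $\mathcal G$ from Lemma 1 with $\epsilon=n^{-\gamma/(2\gamma+1)}$, and let $\delta_{\rm opt}\lesssim\delta_n$. The following hold in the three cases of Theorem 1.

(i) $\mathbb E\|\hat m-m^*\|_2^2+\mathbb E\|\hat m_{\rm pred}-m^*\|_2^2\lesssim\delta_n+1/\theta$.

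(ii) $\mathbb E\|\hat m-m^*\|_2^2\lesssim\delta_n+\sqrt{\delta_n/\theta}+\theta^{-\beta}$.

(iii) For fixed $K$,
$$\mathbb E\|\hat m-m^*\|_2^2+\mathbb E\|\hat m_{\rm pred}-m_{\rm or}\|_2^2\lesssim\delta_n+\theta^{-\beta}. \tag{4.1}$$
For $K=\lceil\beta\rceil\vee\lfloor c_3\ell(\theta)\rfloor$, with a sufficiently small constant $c_3$,
$$\mathbb E\|\hat m-m^*\|_2^2\lesssim n^{-\frac{2\gamma}{2\gamma+1}}+\frac{\log p}{n}+\{\theta\,\ell(\theta)\}^{-\beta}. \tag{4.2}$$

The single choice $K=\lceil\beta\rceil$ gives (i), (ii) and (4.1), so the user need not know which case holds.

For prediction, (4.1) puts the leading constant one on the factor error:
$$\big(\mathbb E\|\hat m_{\rm pred}-m^*\|_2^2\big)^{1/2}\le\big(\mathbb E\|m_{\rm or}-m^*\|_2^2\big)^{1/2}+C(\delta_n+\theta^{-\beta})^{1/2}.$$

For variable selection, $j\notin\hat J$ implies $\|\hat m-m^*\|_2^2\ge\mathbb E\,\mathrm{Var}(m^*\mid f,u_{-j})$. By Markov's inequality, a variable is selected with probability tending to one whenever this importance is of larger order than (4.2). The importance may be far below $1/p$.

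### 4.2 Choice of the panels

**Proposition 1.** Assume Condition 1.

(a) Let $W\in\mathbb R^{p\times\bar r}$ be a fixed matrix with entries bounded by $b$, and put $H=p^{-1}W^\top B$. Suppose that $\sum_{j\ne j'}|\mathbb Eu_ju_{j'}|\le bp$ and that $K$ is fixed. Splitting the rows of $p^{-1/2}W$ uniformly at random among the panels gives a projection satisfying Condition 2. It has strength $\theta=cp\,\nu_{\min}^2(H)$ with probability at least $1-Ce^{-c\theta}$.

(b) Suppose that $u_1,\dots,u_p$ are centered and independent given $f$, and that $\lambda_{\min}(B^\top B)\ge\lambda\ge C(L+p/n)$. From $\mathcal D_1$ and $r$ one can construct a panel projection satisfying Condition 3. It has strength $\theta=c\lambda$ with probability at least $1-e^{-c\lambda}-CL/n$.

The loss is bounded, so these failure probabilities are absorbed by the rates in Theorem 2.

Part (a) uses the projection and the weak dependence assumption of Fan and Gu. With it, Theorem 2(i) gives (1.2) in expectation, without the logarithm in the first term. The independence in (b) holds throughout the class on which they prove their lower bound. Their simulation designs also satisfy Condition 4.

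### 4.3 Minimax lower bound

Let $\mathcal M(p,\lambda)$ be the set of models (1.1) such that

- $m^*\in\mathcal H$, and Conditions 1 and 4 hold;
- $\lambda_{\min}(B^\top B)\ge\lambda$;
- $u_1,\dots,u_p$ are centered and independent given $f$.

Let $\mathfrak R$ be the minimax risk over this class for the loss (1.3), and let $\mathfrak R_{\rm pred}$ be the minimax risk among predictors. In this subsection we assume that $s\ge1$, $\log p\le n$ and $1\le\lambda\le cp$, and that $b$ exceeds a constant depending on $r,s$.

**Theorem 3.** For every $(\alpha,d')\in\mathcal P$, with $d=d'\wedge(r+s)$,
$$\mathfrak R\gtrsim n^{-\frac{2\alpha}{2\alpha+d}}+\frac{\log p}n+\Big[\lambda\big\{\lambda\wedge\log(e+n\lambda^{-\alpha-d/2})\big\}\Big]^{-\alpha}.$$
Moreover, $\mathfrak R_{\rm pred}\gtrsim\mathfrak R+1/\lambda$.

**Corollary 1 (Minimax rates).** Suppose that $\lambda\ge C(1+p/n)$ and that the pairs $(\alpha,d)$ attaining $\gamma$ have $d\le r+s$. Then $\mathfrak R_{\rm pred}\asymp\delta_n+1/\lambda$. Furthermore,
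$$\mathfrak R\asymp\delta_n+\{\lambda\,\ell(\lambda)\}^{-\beta} \tag{4.3}$$
in each of the following situations:

1. One pair in $\mathcal P$ attains both $\beta$ and $\gamma$.
2. $\lambda^{-\beta}/\delta_n\notin(1,n^{\kappa})$, for any fixed $\kappa>0$.

In the remaining window, the two sides of (4.3) differ by a factor of at most $C(\log n)^\beta$.

There are thus three regimes. The risk is $\lambda^{-2\beta}$ for $\lambda\le\log n$. It is $(\lambda\log n)^{-\beta}$ for larger $\lambda$ that stay polynomially below $\delta_n^{-1/\beta}$. It is the oracle rate $\delta_n$ for $\lambda\ge\delta_n^{-1/\beta}$.

Some assumption beyond weak dependence is necessary for any such gain.

**Proposition 2.** Replace the last requirement in the definition of $\mathcal M(p,\lambda)$ by $\mathbb Eu=0$ and $\sum_{j\ne j'}|\mathbb Eu_ju_{j'}|\le bp$. Then the minimax risk for (1.3) is at least $c/\lambda$, whatever the value of $\beta$.

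# Supplemental Material

## A Detailed related work

**Factor regression.** Panel projections are a split version of the diversified projections of Fan and Liao (2022). Prediction in linear factor regression is studied by Bing, Bunea, Strimas-Mackey and Wegkamp (2021). In the linear model it is known that coefficients can be estimated more accurately than factors (Bai and Ng, 2006). Gonçalves and Perron (2014) identify the leading bias, and Jiang, Uematsu and Yamagata (2025) reduce it by a split-panel jackknife. We know of no earlier minimax theory for the loss (1.3) in the FAST model.

**Measurement error.** Fan and Truong (1993) treat nonparametric regression with a known error law, and Schennach (2004) uses two measurements when the law is unknown. Evdokimov and Zeleneev (2024) correct the bias caused by small errors by means of an instrument. The closest analogue of our three regimes occurs for binomial mixing distributions (Vinayak, Kong, Valiant and Kakade, 2019; Lee and Kennedy, 2026). Our lower bound adapts the moment-matching idea of that literature. Our upper bound cannot use a known mixing kernel, as those papers do.

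**Ingredients of the method.** Several of our tools have earlier sources.

- The operator (3.2) is a generalized jackknife (Schucany, Gray and Owen, 1971; Dhaene and Jochmans, 2015).
- Multiplying two independent residuals is the double sampling device of Baird (1995).
- Min-max comparison of candidates appears in Audibert and Catoni (2011).
- Using some covariates as instruments for others goes back at least to Madansky (1964).
- Lemma 4 is a variant of the pointwise interpolation inequalities of Maz'ya and Shaposhnikova (1999).

Nagler (2026) obtains rates without logarithms for least squares over full ReLU classes on Hölder balls. We remove the logarithm by the classical device of a minimal net, and claim no novelty for that step.

## B More discussions

The polynomial gain over $1/\lambda$ concerns learning $m^*$. By Theorem 3, prediction from $x$ still costs $1/\lambda$.

Unlike Fan and Gu, we assume a nondegenerate factor covariance, and our tuning uses $\theta$, $s$, $\mathcal H$ and the constants in the conditions. Our final rates are stated in expectation, for the out-of-sample error. We give no efficient algorithm for the min-max problem. We do not know whether Theorem 2(ii) is sharp, or which bound is correct in the window left by Corollary 1.

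## C Proofs for Section 4.1

We need two technical lemmas. The first controls the bias of the jackknife uniformly in its order.

**Lemma 3.** Let $\phi\in\mathcal C^\beta(C)$ on $\mathbb R^r$ and $K\ge\beta$. Then $\|\phi*\varphi_\omega-\phi\|_\infty\lesssim\omega^{-\beta}$. Suppose further that $\zeta_1,\dots,\zeta_K$ are independent, that $\mathbb Ee^{w^\top\zeta_k}\le e^{\sigma^2|w|^2}$ for all $w$, and that $\omega\sigma\le cK$ for a small constant $c$. Then, for every $z$,
$$\big|\mathbb E\,\mathsf T[\phi*\varphi_\omega](z+\zeta_1,\dots,z+\zeta_K)-\phi(z)\big|\lesssim\omega^{-\beta}.$$

The second shows that a smooth function which is small on the design stays small under perturbations.

**Lemma 4.** Let $Z$ be supported on a convex set $\Omega$ of diameter at most $C$ that contains a ball of radius $1/C$. Suppose that its density on $\Omega$ lies between $1/C$ and $C$. For $h\in\mathcal C^\beta(C)$ and any random vector $w$, possibly dependent on $Z$,
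$$\mathbb Eh(Z+w)^2\lesssim\mathbb Eh(Z)^2+\mathbb E|w|^{2\beta}.$$

### C.1 Proof of Theorem 1

Condition on the alignment sample and work on $\mathcal A$. For $q=(g,J)$, put $\mathcal E(q)=\mathbb E|g(Rf,x_J)-m^*|^2$. Then $\|\hat m-m^*\|_2^2=\mathcal E(\hat q)$. With $\zeta_k=A_k\xi_k$,
$$z_k=Rf+(A_kH_k-R)f+\zeta_k. \tag{C.1}$$

**Step 1. Pass to smooth functions.** Choose $g_0\in\mathcal G$ within $\epsilon$ of $g^*$, take $g_0^\circ=g^*$, and let $q_0=(g_0,\mathcal J)$. Then $\mathcal E(q_0)\le\epsilon^2$.

For $g\in\mathcal G$, put $\tilde g(z,v)=\chi(z)g^\circ(z,v)$, which lies in $\mathcal C^\beta(C)$. On $\mathbb R^r\times[-a,a]^s$ we have $|\chi g-\tilde g|\le\epsilon$. Lemma 3 therefore gives, on this set,
$$|g_\omega-\tilde g*\varphi_\omega|\lesssim\epsilon,\qquad |g_\omega-\tilde g|\lesssim\epsilon+\omega^{-\beta}, \tag{C.2}$$
where the convolution is in $z$.

Fix $q$, put $S=J\cup\mathcal J$, and define $h(z,x_S)=\tilde g(z,x_J)-\tilde g_0(z,x_{\mathcal J})$. Then $\mathbb Eh(Rf,x_S)^2\lesssim\mathcal E(q)+\epsilon^2$. For any random $w\in\mathbb R^r$,
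$$\mathbb Eh(Rf+w,x_S)^2\lesssim\mathcal E(q)+\epsilon^2+\begin{cases}\mathbb E|w|^2&\text{always},\\ \mathbb E|w|^{2\beta}&\text{under Condition 4}.\end{cases} \tag{C.3}$$
The first bound holds because $h$ is Lipschitz. The second follows from Lemma 4, since $(Rf,x_S)$ is the image of $(f,u_S)$ under a linear map with bounded norm and bounded inverse.

**Step 2. Bound the mean of the comparison.** Use the panels attached to the pair $(q,q_0)$. Put $e_q=m^*-g(Rf,x_J)$ and $\eta_i=T_i(q)-g(Rf,x_J)$. Since $\mathbb E[\varepsilon\mid f,u]=0$,
$$\mathbb E\{y-T_1(q)\}\{y-T_2(q)\}=\mathbb E\varepsilon^2+\mathbb E(e_q-\eta_1)(e_q-\eta_2).$$

In case (i), use that $\mathsf T$ preserves constants (see the proof of Lemma 3) and that $\tilde g$ is Lipschitz. By (C.1) and (C.2),
$$\|\eta_i\|_2\le\tau:=C(\theta^{-1/2}+\epsilon+\Delta).$$

In cases (ii) and (iii), condition on $(f,u_S)$. This fixes $e_q$ and $x_J$. The panels in $I_1\cup I_2$ avoid $S$, so their $\zeta_k$ remain independent and sub-Gaussian with $\sigma^2\lesssim K/\theta$. We may therefore replace $\eta_1,\eta_2$ in the product by their conditional means.

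Since $\omega\sigma\lesssim c_2K$, Lemma 3 applies to $\tilde g(\cdot,x_J)$. The function $\tilde g*\varphi_\omega$ is $C$-Lipschitz, so the middle term of (C.1) contributes at most $C(2e)^K\Delta$. Together with (C.2), this gives
$$|\mathbb E[\eta_i\mid f,u_S]|\le\tau:=C\{\omega^{-\beta}+(2e)^K(\epsilon+\Delta)\}.$$

In every case, the Cauchy–Schwarz inequality yields
$$|\mathbb E(e_q-\eta_1)(e_q-\eta_2)-\mathcal E(q)|\le2\tau\sqrt{\mathcal E(q)}+\tau^2\le\tfrac12\mathcal E(q)+3\tau^2.$$
The same bound holds for $q_0$ with the same panels. Hence
$$\mathbb E\hat D(q,q_0)\ge\tfrac12\mathcal E(q)-\tfrac32\epsilon^2-6\tau^2. \tag{C.4}$$

**Step 3. Bound the variance.** Put $d_i=T_i(q)-T_i(q_0)$ and $\mathsf v=\mathbb E(d_1^2+d_2^2)$. By (C.2),
$$|d_i|\le\sum_{\emptyset\ne A\subset I_i}|c_A|\big\{|h(\bar z_A,x_S)|+C\epsilon+C\omega^{-\beta}\big\}.$$
By (C.1), $w=\bar z_A-Rf$ satisfies $\mathbb E|w|^2\lesssim\Delta^2+K/\theta$. Under Condition 3 it also satisfies $\mathbb E|w|^{2\beta}\lesssim\Delta^2+(K/\theta)^\beta$, because $\Delta\le C$. Thus (C.3) gives
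$$\mathsf v\le C^K\{\mathcal E(q)+\epsilon^2+\Delta^2+\varrho\}, \tag{C.5}$$
where $\varrho=1/\theta$ in cases (i) and (ii), and $\varrho=\theta^{-\beta}$ in case (iii).

**Step 4. Concentration.** The summand of $\hat D(q,q_0)$ equals
$$Y=-\{y-T_1(q)\}d_2-\{y-T_2(q_0)\}d_1.$$
All the $T_i$ are bounded by $C^K$, and $\varepsilon$ is conditionally sub-Gaussian. Therefore $\mathbb E|Y|^j\le\frac{j!}2\Lambda^j\mathsf v$ for all $j\ge2$, with $\Lambda=C^K$ for a larger $C$.

Under this moment bound, Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) gives
$$\mathbb E_nY\ge\mathbb EY-\Lambda\sqrt{2\mathsf v\delta_{\rm s}}-\Lambda\delta_{\rm s}$$
with probability at least $1-e^{-n\delta_{\rm s}}$. There are at most $|\mathcal G|p^s$ candidates. By a union bound, (C.4), (C.5) and Young's inequality, with probability at least $1-e^{-t}$,
$$\hat D(q,q_0)\ge\tfrac14\mathcal E(q)-\bar\delta\quad\text{for all }q,\qquad \bar\delta=6\tau^2+C^K\big(\epsilon^2+\Delta^2+\delta_{\rm s}+\sqrt{\varrho\delta_{\rm s}}\big).$$

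**Step 5. Conclusion.** Since $\hat D$ is antisymmetric, $\max_q\hat D(q_0,q)\le\bar\delta$. The definition of $\hat q$ then gives
$$\tfrac14\mathcal E(\hat q)-\bar\delta\le\hat D(\hat q,q_0)\le\bar\delta+\delta_{\rm opt}.$$
This proves (ii). It proves (i) because $\sqrt{\delta_{\rm s}/\theta}\le\delta_{\rm s}+1/\theta$. For (iii), use $\omega^{-2\beta}\asymp(\theta K)^{-\beta}$ and
$$C^K\sqrt{\theta^{-\beta}\delta_{\rm s}}\le(\theta K)^{-\beta}+C^{2K}K^\beta\delta_{\rm s}.\qquad\square$$

### C.2 Proof of Theorem 2

We have $\epsilon^2+(\log|\mathcal G|+s\log p+1)/n\lesssim\delta_n$. Integrate Theorem 1 over $t$ and apply Lemma 2, using that the loss is bounded on $\mathcal A^c$. This gives the bounds for $\hat m$ when $K$ is fixed. In case (iii) it gives $C^K\delta_n+(\theta K)^{-\beta}$ for general $K$.

For (4.2), put $\rho=\theta^{-\beta}/\delta_n$. If $c_3$ is small, then
$$C^K\lesssim(e+\rho)^{1/2}\lesssim1+\frac{\rho}{\log^\beta(e+\rho)}.$$
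Hence $C^K\delta_n\lesssim\delta_n+\{\theta\ell(\theta)\}^{-\beta}$. Since also $K\gtrsim\ell(\theta)$, (4.2) follows.

For the predictor, work on $\mathcal A$ and take $w=\mathrm{clip}(Px)-Rf$, so that $|w|\le|Pu|$. With $h$ built from $\hat q$,
$$|\hat m_{\rm pred}-m_{\rm or}|\le|h(Rf+w,x_S)|+\epsilon,\qquad |m_{\rm or}-m^*|\lesssim|Pu|.$$
For fixed $K$, the vector $Pu=L^{-1}\sum_k\zeta_k$ satisfies $\mathbb E|Pu|^2\lesssim1/\theta$ under Condition 2, and $\mathbb E|Pu|^{2\beta}\lesssim\theta^{-\beta}$ under Condition 3. Both claims about $\hat m_{\rm pred}$ now follow from (C.3). $\square$

### C.3 Proofs of the lemmas

**Proof of Lemma 1.** On a fixed cube in $\mathbb R^d$, the class $\mathcal C^\alpha(C)$ has uniform $\epsilon$-entropy $O(\epsilon^{-d/\alpha})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). There are finitely many composition trees, and every node is bounded and Lipschitz. Covering each node and the matrices $D_1,D_2$ therefore gives an $\epsilon/2$-net of $\mathcal F$, contained in $\mathcal F$, with logarithmic size $O(\epsilon^{-1/\gamma})$.

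Theorem 4 of Fan and Gu (2024) states that, for $N\ge2$, every $m\in\mathcal H$ is uniformly within $O(N^{-2\gamma})$, on a fixed cube, of a ReLU network of depth $O(1)$ and width $O(N)$. Apply it to each element of the net with accuracy $\epsilon/2$. Absorb $D_1,D_2$ into the first layer and truncate at $M$. $\square$

**Proof of Lemma 2.** Write $V_k=FH_k^\top+\Xi_k$, where $F$ and $\Xi_k$ have rows $f_i^\top/\sqrt n$ and $\xi_{k,i}^\top/\sqrt n$. Then $C_k=H_k\Gamma+E_k$, with $\Gamma=F^\top O$ and $E_k=\Xi_k^\top O$. Put $b_0=b^{-1/2}$ and
$$\mathcal A=\Big\{\nu_r(F)\ge\tfrac34b_0,\quad \|\Xi_0\|\le\tfrac14b_0\nu_0,\quad \max_{k\ge1}\|E_k\|\le\tfrac1{16}b_0\nu_0\Big\}.$$

Work on $\mathcal A$. Since $F=(V_0-\Xi_0)(H_0^+)^\top$, we have $\|(I-OO^\top)F\|\le b_0/4$. Thus $\nu_r(\Gamma)\ge b_0/2$, while $\|\Gamma\|\le b\sqrt r$. Weyl's inequality gives
$$\nu_r(C_1)\ge\tfrac7{16}b_0\nu_0,\qquad \nu_{r+1}(C_1)\le\|E_1\|\le\tfrac1{16}b_0\nu_0,$$
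so $Q$ has $r$ columns.

Next, $\|H_1\Gamma(I-QQ^\top)\|\le2\|E_1\|$. Hence $\|\Gamma(I-QQ^\top)\|\le b_0/8$ and $\nu_r(\Gamma Q)\ge3b_0/8$. It follows that $\nu_r(C_kQ)\ge b_0\nu_0/4$, that is, $\|A_k\|\le4/(b_0\nu_0)$. From $A_kC_kQ=I$ we get
$$A_kH_k=(I-A_kE_kQ)(\Gamma Q)^{-1},\qquad \|A_kE_kQ\|\le1/4.$$
Averaging over $k$ bounds $\|R\|$ and $\|R^{-1}\|$, and gives $\Delta\lesssim\max_k\|E_k\|/\nu_0$.

It remains to bound the probabilities. By Chebyshev's inequality, the first requirement of $\mathcal A$ fails with probability $O(1/n)$. Under Condition 2, $\mathbb E\|E_k\|^2\le\mathbb E\|\Xi_k\|_F^2\le b'$, and Markov's inequality gives the first claim.

Under Condition 3, for $k\ge1$ the rows of $\Xi_k$ are independent and centered given $(F,V_0)$. Therefore $\mathbb E\|E_k\|_F^2\lesssim\mathbb E\|O\|_F^2/n\lesssim1/n$. Also, $\|\Xi_0\|_F^2$ has mean $O(1)$ and variance $O(1/n)$. Since $\nu_0$ exceeds a large constant when $c_1$ is small, the Markov and Chebyshev inequalities give the second claim. $\square$

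**Proof of Lemma 3.** Write $\phi_\omega=\phi*\varphi_\omega$ and $k_0=\lceil\beta\rceil$. The kernel $\varphi$ has integral one and vanishing higher moments. At a given point, subtract from $\phi$ its Taylor polynomial of degree $k_0-1$, whose remainder is $O(|w|^\beta)$. For every unit vector $v$, this gives
$$\|\phi_\omega-\phi\|_\infty\lesssim\omega^{-\beta},\qquad \|\partial_v^{k_0}\phi_\omega\|_\infty\lesssim\omega^{k_0-\beta}.$$
A bounded function $\psi$ with spectrum in the ball of radius $\omega$ satisfies Bernstein's inequality $\|\partial_v\psi\|_\infty\le\omega\|\psi\|_\infty$. Hence $\|\partial_v^{K+1}\phi_\omega\|_\infty\lesssim\omega^{K+1-\beta}$. If $\pi$ is the Taylor polynomial of $\phi_\omega$ of degree $K$ at $z$, then
$$|(\phi_\omega-\pi)(z+w)|\lesssim\omega^{-\beta}\frac{(\omega|w|)^{K+1}}{(K+1)!}. \tag{C.6}$$

Let $\Phi$ be the symmetric $K$-linear form whose diagonal is the homogeneous polynomial $(t,z)\mapsto t^K\pi(z/t)$. The polarization identity reads
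$$\mathsf T\pi(z_1,\dots,z_K)=\Phi\big((1,z_1),\dots,(1,z_K)\big).$$
This holds for every polynomial of degree at most $K$. In particular, $\mathsf T$ preserves constants. The $\zeta_k$ are independent and centered, so multilinearity gives
$$\mathbb E\,\mathsf T\pi(z+\zeta_1,\dots,z+\zeta_K)=\pi(z)=\phi_\omega(z).$$

For the remainder, the sub-Gaussian assumption gives $\mathbb E|\bar\zeta_A|^{K+1}\le(C\sigma\sqrt{K/|A|})^{K+1}$. Also $|A|^K(K/|A|)^{(K+1)/2}\le K^K$. By (C.6), the remainder contributes at most
$$C\omega^{-\beta}\,\frac{2^KK^K}{K!}\cdot\frac{(C\omega\sigma)^{K+1}}{(K+1)!}\le C\omega^{-\beta}\Big(\frac{C'\omega\sigma}{K}\Big)^{K+1}\lesssim\omega^{-\beta}.\qquad\square$$

**Proof of Lemma 4.** Let $h^\sharp$ be the Hardy–Littlewood maximal function of $h1_\Omega$. We claim that, for $z\in\Omega$ and every $w$,
$$|h(z+w)|\lesssim|h(z)|+h^\sharp(z)+|w|^\beta. \tag{C.7}$$
This is clear if $w=0$ or $|w|>1$. Otherwise, let $U$ be the ball of radius $|w|$ about $z$. Shrinking the inscribed ball of $\Omega$ towards $z$ shows that $\Omega\cap U$ contains a ball $U'$ of radius $c|w|$.

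Let $\pi$ be the Taylor polynomial of $h$ at $z$ of degree $\lceil\beta\rceil-1$, so that $|h-\pi|\lesssim|w|^\beta$ on $U$. After rescaling, equivalence of norms on polynomials of bounded degree gives
$$\sup_U|\pi|\lesssim\frac1{|U'|}\int_{U'}|\pi|\lesssim h^\sharp(z)+|w|^\beta.$$
This proves (C.7). Square it, take expectations, and use the maximal inequality $\int(h^\sharp)^2\lesssim\int_\Omega h^2$ together with the density bounds. $\square$

## D Proof of Proposition 1

**(a)** The bounds on $W$ and on the covariances give $\mathbb E|\xi_k|^2\le\bar rb^2(b^2+b)$ for every partition. Over the random partition, $\mathbb EH_k=\sqrt p\,H/(L+1)$. Each entry of $H_k$ is a sum of $p$ independent terms bounded by $b^2/\sqrt p$. By Hoeffding's inequality,
$$\max_k\|H_k-\mathbb EH_k\|\le\frac{\sqrt p\,\nu_{\min}(H)}{2(L+1)}$$
with probability at least $1-C\exp\{-cp\,\nu_{\min}^2(H)\}$. Weyl's inequality finishes the proof.

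**(b)** Let $X=FB^\top+U$ be the covariate matrix of $\mathcal D_1$ divided by $\sqrt n$. Assign each covariate independently and uniformly to one of $L'=4(L+1)$ groups. Call a group $G$ *small* if $|G|\le4p/L'$. At least $3L'/4$ groups are small.

Keep the $L+1$ small groups with the largest $\nu_r(X_G)$. For each, let $W_k$ consist of the top $r$ right singular vectors of $X_G$, padded with zero rows. Since $\|W_k\|\le1$, Hoeffding's lemma gives Condition 3.

Call $G$ *bad* if $\lambda_{\min}(B_G^\top B_G)<\lambda/(2L')$. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It states that a sum of independent positive semidefinite $r\times r$ matrices of norm at most $\rho$, whose mean has smallest eigenvalue $\mu_0$, has smallest eigenvalue below $\mu_0/2$ with probability at most $re^{-\mu_0/(8\rho)}$. So a given group is bad with probability at most $re^{-\lambda/(8rb^2L')}$.

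The membership indicators are negatively associated (Dubhashi and Ranjan, 1998), and being bad is a decreasing function of a group's own indicators. The probability that several given groups are all bad is therefore at most the product of their individual probabilities. Hence at least $L'/2$ groups are bad with probability at most
$$2^{L'}\big(re^{-\lambda/(8rb^2L')}\big)^{L'/2}\le e^{-c\lambda}.$$
Outside this event, at least $L+1$ groups are small and not bad.

An $n\times k$ matrix with independent, centered, bounded entries has norm $O(\sqrt n+\sqrt k)$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). Apply this given the factors. With probability at least $1-CL/n$, we have $\nu_r(F)\ge3/(4\sqrt b)$, and every small group satisfies
$$\|U_G\|\lesssim1+\sqrt{p/(nL')}.$$
By the assumption on $\lambda$, this bound is an arbitrarily small multiple of $\sqrt{\lambda/L'}$.

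Thus every small group that is not bad has $\nu_r(X_G)\gtrsim\sqrt{\lambda/L'}$, and so does every kept group. For a kept group, $XW_k=FH_k^\top+UW_k$ gives
$$\|F\|\,\nu_r(H_k)\ge\nu_r(X_G)-\|U_G\|\gtrsim\sqrt{\lambda/L}.$$
Since $\|F\|\le b\sqrt r$, the strength is at least $c\lambda$. $\square$

## E Proofs for Section 4.3

### E.1 Proof of Theorem 3

We use Fano's inequality in the following form. Suppose that $M_0$ hypotheses are $2\rho$-separated, and that each sample law is within Kullback–Leibler divergence $\kappa_0$ of a common law. Then the minimax squared risk is at least $\rho^2\{1-(\kappa_0+\log2)/\log M_0\}$.

**Step 1. Construct the covariates.** Let $f$ be uniform on $[-1,1]^r$. Take disjoint blocks $\mathcal B_1,\dots,\mathcal B_r\subset[p]$ of size $k=\lceil16\lambda\rceil$. They occupy at most half of $[p]$.

Given $f$, draw independent signs $\eta_j$ with mean $f_i$ for $j\in\mathcal B_i$. Then draw the $x_j$ independently, with densities
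$$\tfrac12\big\{1+\tfrac12\eta_j\,\mathrm{sgn}(x)\big\}\quad\text{on }[-1,1].$$
The remaining covariates are independent and uniform on $[-1,1]$.

We have $\mathbb E[x_j\mid f]=f_i/4$ for $j\in\mathcal B_i$, so $B^\top B=(k/16)I\succeq\lambda I$. Each $(f,x_S)$ has a density bounded above and below on a cube, and $(f,u_S)$ is its image under a bounded shear. Hence Condition 4 holds.

Take $\mathcal J$ outside the blocks, and let $y\in\{-1,1\}$ have conditional mean $m\in\mathcal H$, where $|m|\le1/2$. All these models lie in $\mathcal M(p,\lambda)$ and share the same law of $(f,u)$. If $P_m$ is the law of $(x,y)$, then
$$\mathrm{KL}(P_m\|P_0)\le\chi^2(P_m\|P_0)=\mathbb E\big(\mathbb E[m\mid x]\big)^2. \tag{E.1}$$
The outer layers of a composition can act as small linear maps on the range of the inner layer. Therefore $\mathcal H$ contains a fixed small multiple of every $d$-variate function in $\mathcal C^\alpha(1)$.

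**Step 2. Find nearly invisible functions.** Let $(f_1,Z')$ be the first $d$ coordinates of $(f,u_{\mathcal J})$, and put $\eta=(\eta_j)_{j\in\mathcal B_1}$. The map
$$\psi\mapsto\mathbb E\big[\mathbb E\{\psi(f_1)\mid\eta\}\mid f_1\big]$$
is the Bernstein–Durrmeyer operator. The Legendre polynomial of degree $N$ is an eigenfunction of it (Derriennic, 1981). The eigenvalue $\mu_N$ is zero for $N>k$, and for $N\le k$ it is
$$\mu_N=\prod_{i=0}^{N-1}\frac{k-i}{k+i+2}\le e^{-N^2/(3k)}.$$

Suppose that $m(\cdot,z')$ is orthogonal to all polynomials of degree below $N$, for every $z'$. Given $(\eta,Z')$, the factor $f_1$ is independent of $x$. Also, $Z'$ is independent of $(f_1,\eta)$. Jensen's inequality and the monotonicity of the eigenvalues give
$$\mathbb E\big(\mathbb E[m\mid x]\big)^2\le\mathbb E\big(\mathbb E[m\mid\eta,Z']\big)^2\le\mu_N\,\mathbb Em^2. \tag{E.2}$$

**Step 3. Pack such functions.** Let $N\ge4$, and divide $[-1,1]^d$ into $(2N)^d$ cubes of side $1/N$. Fix a nonzero smooth function $0\le\psi\le1$ with support in $(0,1)$. On the $i$-th cube place a translate $\psi_i$ of $\prod_{j=1}^d\psi(Nz_j)$. For a small constant $c_4$, the functions
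$$m_w=c_4N^{-\alpha}\sum_iw_i\psi_i,\qquad \|w\|_\infty\le1,$$
belong to $\mathcal H$. The orthogonality in Step 2 imposes at most $N(2N)^{d-1}$ linear constraints on $w$. It therefore holds on a subspace of dimension $D\ge(2N)^d/2\ge N^d$.

By Vaaler (1979), every central $D$-dimensional section of the cube $\{\|w\|_\infty\le1\}$ has volume at least $2^D$. A $D$-dimensional ball of radius $\sqrt D/5$ has volume at most one. Hence the section contains $2^D$ points that are $\sqrt D/5$-separated. For two such points,
$$\|m_w-m_{w'}\|_2^2\asymp N^{-2\alpha-d}|w-w'|^2\gtrsim N^{-2\alpha}.$$

By (E.1) and (E.2), the divergence of the whole sample is at most $3c_4^2nN^{-2\alpha}\mu_N$. Fano's inequality gives
$$\mathfrak R\gtrsim N^{-2\alpha}\qquad\text{whenever}\qquad nN^{-2\alpha-d}\mu_N\le1.$$
Each of the choices
$$N=4\vee\lceil n^{1/(2\alpha+d)}\rceil,\qquad N=k+1,\qquad N=\Big\lceil\sqrt{3k\log(e+n\lambda^{-\alpha-d/2})}\Big\rceil$$
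satisfies this requirement. For the last, use $N\ge\sqrt\lambda$. This proves the first and third terms of the bound.

**Step 4. The remaining terms.** Take $m=\rho u_j$, with $j$ outside the blocks and $\rho^2=c(\log p)/n$. There are at least $p/2$ such hypotheses. Their squared distances are $2\rho^2/3$, and their sample divergences are at most $n\rho^2$. Fano's inequality gives $\mathfrak R\gtrsim(\log p)/n$.

Clearly $\mathfrak R_{\rm pred}\ge\mathfrak R$. For $m^*=cf_1$, every predictor has error at least
$$c^2\,\mathbb E\,\mathrm{Var}(f_1\mid\eta)=c^2(1-\mu_1)/3\gtrsim1/\lambda.\qquad\square$$

### E.2 Proof of Corollary 1

The upper bounds follow from Theorem 2 and Proposition 1(b), since $e^{-c\lambda}\lesssim\lambda^{-2\beta}$, $L/n\lesssim\delta_n$ and $\ell(c\lambda)\asymp\ell(\lambda)$. Theorem 3, applied to a pair attaining $\gamma$, gives $\mathfrak R\gtrsim\delta_n$ and the lower bound for $\mathfrak R_{\rm pred}$. This also settles (4.3) when $\lambda^{-\beta}\le\delta_n$.

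Otherwise $\lambda\le n$ and $p\le n^2$, so $\delta_n\asymp n^{-2\gamma/(2\gamma+1)}$. Apply Theorem 3 to a pair with $\alpha=\beta$. If this pair also attains $\gamma$, then
$$\lambda^{-\beta}/\delta_n\asymp(n\lambda^{-\beta-d/2})^{2\beta/(2\beta+d)},$$
so the logarithms in the two bounds have the same order.

In general, Theorem 3 gives $\mathfrak R\gtrsim[\lambda\{\lambda\wedge\log(e+n)\}]^{-\beta}$. This matches (4.3) when $\lambda^{-\beta}/\delta_n\ge n^\kappa$. It is always within a factor $C(\log n)^\beta$ of the second term in (4.3). $\square$

### E.3 Proof of Proposition 2

Start from the model in Step 1 of Section E.1, with $m^*=cf_1$. Let $\psi$ be a nonzero, odd, smooth function supported in $(-1/2,1/2)$. Put $\Psi(t)=t+\rho\psi(t)$, where $\rho=c_5/\sqrt k$ and $c_5$ is small.

Define a second model by replacing $f_1$ with $f_1'=\Psi(f_1)$ and setting
$$u'=x-Bf',\qquad m'(f')=c\,\Psi^{-1}(f_1').$$
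The law of $(x,y)$ is unchanged. Since $\Psi$ is a smooth perturbation of the identity that maps $[-1,1]$ onto itself, $m'\in\mathcal H$ and Conditions 1 and 4 persist. Moreover, $\mathbb Eu'=0$ and
$$\sum_{j\ne j'}|\mathbb Eu_j'u_{j'}'|\le Ck^2\rho^2\le bp.$$

Let $\Pi$ and $\Pi'$ be the laws of $(f,x)$ and $(f',x)$. The laws of $f_1$ and $f_1'$ are $O(\rho)$ apart in total variation. Given the value $t$ of the first factor, the $k$ signs have mean $t$ in one model and $\Psi^{-1}(t)$ in the other. These means differ by $O(\rho)$, and both lie in $[-1/2,1/2]$ whenever they differ. Pinsker's inequality gives
$$\mathrm{TV}(\Pi,\Pi')\lesssim\rho\sqrt k=c_5.$$

Finally, $t-\Psi^{-1}(t)=\rho\psi(t)+O(\rho^2)$. Hence the two targets differ by at least a multiple of $\rho$ on a set whose $\Pi$-probability is positive and does not depend on $c_5$. For any function $\hat m$ and small $c_5$, the sum of its errors in the two models is at least
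$$\frac12\int(m^*-m')^2\,d(\Pi\wedge\Pi')\gtrsim\rho^2\asymp1/\lambda.$$
An estimator has the same distribution in both models, so its maximal risk is at least $c/\lambda$. $\square$
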